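# The Price of a Common Iterate in Network Cost Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distributed Newton's method of Cao and Liu evaluates all node and link costs at one common iterate, whereas splitting methods keep separate variables for the links. We show that a common iterate can cost a factor of the maximum degree $C$ in the number of iterations. This holds under their assumptions, with free communication and derivatives of all orders. Consider two-dimensional node variables, local costs that are each quadratic or coordinatewise separable, and network size and condition number bounded by a suitable power of $C$. In the worst case, every deterministic common-iterate method needs $\Omega(C)$ iterations to halve the optimality gap, and $O(C\log^4 C)$ iterations suffice. If each link may choose its own evaluation point, $O(\log^4 C)$ iterations suffice. For randomized common-iterate methods, we prove a lower bound of $\Omega(C/\log C)$ using nonseparable costs, dimension $O(\log^2 C)$, and quasi-polynomial size and condition number. Those instances are solved in one iteration when links choose their own points.**

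***Index Terms*—Decentralized optimization, lower bounds, network cost minimization, Newton's method, oracle complexity.**

## I. Introduction

Many estimation and resource allocation tasks in networks amount to minimizing a sum of node costs and link costs. Cao and Liu [1] proposed a distributed Newton's method for this problem, extending the network Newton method [2]. Each outer iteration evaluates the gradients and Hessians of all local costs at the current iterate, and then spends $K$ exchanges on approximating the Newton step. They prove global linear convergence and a quadratic phase, and their experiments show little sensitivity to ill-conditioning. Their guaranteed rate nevertheless deteriorates with both the condition number $\kappa$ and the maximum degree $C$.

One advantage stressed in [1] is that a node broadcasts $K+1$ vectors per iteration, whatever its degree. The alternating direction method of multipliers (ADMM) in [3] keeps variables for every link, and its message count grows with the degree.

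Can a larger $K$, adaptive step sizes as in [4], acceleration, or higher derivatives make the iteration count insensitive to both $\kappa$ and $C$? We show that they cannot. The obstacle is that all links at a node are evaluated at the same value of that node's variable.

Two kinds of lower bounds are relevant. Those for decentralized optimization, such as [5], count communication rounds. They do not limit the outer iterations of a method with $K=\infty$, which solves a quadratic problem in one step. Oracle lower bounds [6], including those for second-order [7], [8] and parallel [9] methods, hide unknown directions in a high-dimensional function. These functions are not sums of low-dimensional node and link costs.

Low-dimensional terms are in fact known to help. Hochbaum and Shanthikumar [10] exploit univariate terms. The closest earlier work is that of Dong *et al.* [11], who minimize a sum of convex terms of total dimension $D$ with $O(D\log(D/\varepsilon))$ subgradient queries. Each query goes to one term, at a point chosen for that term. They attribute the inefficiency of standard methods to an inability to query the right term. We are not aware of a published lower bound that isolates the cost of querying all terms at a common point.

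Our contributions are as follows.

1) For quadratic or coordinatewise separable local costs, we give an algorithm in which every link chooses its own evaluation points. Its iteration count is polylogarithmic in $\kappa$ and the network size. It can be simulated with a common iterate at a loss of a factor $C+2$ (Theorem 1).
2) For deterministic methods this loss is necessary up to logarithms, already for two-dimensional variables and for size and condition number polynomial in $C$ (Theorem 2). This is our main result.
3) A loss of $\Omega(C/\log C)$ persists for randomized methods, on nonseparable instances of dimension $O(\log^2C)$ with quasi-polynomial size and condition number (Theorem 3).

Several tools are borrowed. The algorithm combines Kelley's cutting planes [12] with approximation at geometrically spaced levels, as in [13]. The lower bounds use a resisting oracle [6] and smoothing by convolution [14]. That two-dimensional blocks can encode general linear systems is known from [15]. The randomized construction is inspired by consistency tests in two-prover proofs [16] and by pointer chasing [17].

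Section II gives the model and the algorithm, and Section III gives the constructions and theorems. Section IV discusses their scope, and Section V concludes. All proofs are in the Appendix.

*Notations:* We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$. Unmarked norms and Lipschitz constants are Euclidean. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## II. Problem Formulation and Algorithm Development

### A. Problem Formulation

Consider a simple graph with $n\ge2$ nodes, link set $\mathcal E$, and maximum degree at most $C$. Node $i$ has a variable $\mathbf x_i\in\mathbb R^p$. The problem is to minimize

$$F(\mathbf x)=\sum_{i=1}^n f_i(\mathbf x_i)+\sum_{\{i,j\}\in\mathcal E}g_{ij}(\mathbf x_i,\mathbf x_j).\tag{1}$$

The functions $f_i$ and $g_{ij}$ are the *local costs*. We have merged the two terms that [1] attaches to each link, which changes the constants below by at most a factor of two. The assumptions are those of [1].

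*Assumption 1:* The Hessian of every local cost lies between $m\mathbf I$ and $M\mathbf I$, where $m>0$. We put $\kappa=M/m$.

*Assumption 2:* The Hessian of every local cost is $L$-Lipschitz.

A node cost is *separable* if it has the form $\sum_{l=1}^p f_{il}(x_{il})$. A link cost is separable if it has the form $\sum_{l=1}^p g_{ijl}(x_{il},x_{jl})$. A problem is *elementary* if each local cost is quadratic or separable. These are the forms of the costs in test problems (31) and (33) of [1].

A method knows the graph, the constants $p,m,M,L$, and which costs are quadratic or separable. In one *iteration* it evaluates each local cost at one point and receives the value and all derivatives there. Between iterations it may pool all answers and compute arbitrarily.

*Definition 1:* A *common-iterate method* chooses one $\mathbf x\in\mathbb R^{np}$ per iteration. It evaluates each $f_i$ at $\mathbf x_i$ and each $g_{ij}$ at $(\mathbf x_i,\mathbf x_j)$. A *link-copy method* chooses a separate point for each local cost.

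The method of [1] is a common-iterate method for every $K$. So are the centralized Newton, accelerated gradient, tensor, and cutting-plane methods applied to $F$. Each trial point of a line search counts as an iteration.

Let $F^*=\min F$. The output $\hat{\mathbf x}$, which may be any point, has *accuracy* $\varepsilon$ if

$$F(\hat{\mathbf x})-F^*\le\varepsilon\,(F(\mathbf 0)-F^*).$$

For $\varepsilon=1/2$ we say that it *halves the gap*.

### B. Algorithm Development

We develop a link-copy method for elementary problems. One evaluation determines each quadratic cost. Hence

$$F(\mathbf x)=q(\mathbf x)+\sum_{e=1}^J\phi_e(\mathbf x_e),\qquad J\le pn^2,$$

where $q$ is a known convex quadratic and each *component* $\phi_e$ depends on one or two coordinates $\mathbf x_e$. The components inherit Assumption 1.

To evaluate a component of a separable cost $g$, we set the other coordinates to zero and subtract $(1-1/p)g(\mathbf 0)$. Thus $p$ iterations evaluate every component once. We assume $J\ge1$, since otherwise $F$ is known.

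The method maintains a point $\mathbf x$, affine functions $\ell_e$, and a number $A$ such that, everywhere,

$$\psi_e:=\phi_e-\ell_e\ge0,\qquad \psi_0:=q+\sum_e\ell_e-A\ge0.\tag{2}$$

Then $F-A=\psi_0+\sum_e\psi_e$, so $A\le F^*$.

To initialize, let $\mathbf h=\nabla F(\mathbf 0)$. Bound each link cost from below by its tangent plane at $\mathbf 0$, and each node cost by

$$f_i(\mathbf z)\ge f_i(\mathbf 0)+\langle\nabla f_i(\mathbf 0)-\mathbf h_i,\mathbf z\rangle-\frac{\|\mathbf h_i\|^2}{2m}.$$

For separable costs these bounds hold componentwise and define the $\ell_e$. All the bounds add up to the constant

$$A=F(\mathbf 0)-\|\mathbf h\|^2/(2m),\tag{3}$$

so (2) holds.

**Algorithm 1** (link-copy method for elementary problems). Start from $\mathbf x=\mathbf 0$ and repeat the following phase.

1. Evaluate all components at $\mathbf x$ and put $G=F(\mathbf x)-A$. Stop if $G=0$. Otherwise put $\tau=G/J$ and $r_0=\sqrt{\tau/(8M)}$.
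2. For each component, consider the squares $\|\mathbf z-\mathbf x_e\|_\infty=r$ for $r=r_0,2r_0,4r_0,\dots,R$, where $R$ is the first such value with $R\ge5\sqrt{G/m}$. For a univariate component, evaluate at the points $\mathbf x_e\pm r$. For a bivariate component, apply Step 3 to every side of every square.
3. Given a segment, evaluate $\psi_e$ at its endpoints. Bisect it and recurse if its length exceeds $r_0$ and either of the following holds:
   - the derivatives along the segment at its endpoints have strictly opposite signs;
   - the endpoint values of $\psi_e+\tau$ differ by a factor greater than $9/8$.
4. Let $\lambda_e$ be the maximum of $0$ and the tangent planes of $\psi_e$ at all points evaluated in this phase.
5. Find a minimizer $\mathbf y$ of $\Phi=\psi_0+\sum_e\lambda_e$. Find subgradients $\mathbf s_e\in\partial\lambda_e(\mathbf y_e)$ that, regarded as vectors in $\mathbb R^{np}$, satisfy $\nabla\psi_0(\mathbf y)+\sum_e\mathbf s_e=\mathbf 0$.
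6. Update $\mathbf x\leftarrow(\mathbf x+\mathbf y)/2$ and $A\leftarrow A+\Phi(\mathbf y)$. Add $\lambda_e(\mathbf y_e)+\langle\mathbf s_e,\cdot-\mathbf y_e\rangle$ to $\ell_e$.

Step 5 is a convex quadratic program that is bounded below, so its minimum is attained.

## III. Complexity Analysis

### A. The Upper Bounds

The first lemma shows that few evaluations give an accurate model on all the squares.

*Lemma 1:* A phase evaluates each component $O(\log^3(pn\kappa))$ times. On the boundary of every square, and throughout the smallest square,

$$\lambda_e\le\psi_e\le\tfrac98\lambda_e+\tfrac18\tau.\tag{4}$$

**Theorem 1:** Consider an elementary problem satisfying Assumption 1, and let $0<\varepsilon\le1/2$. Algorithm 1 reaches accuracy $\varepsilon$ in

$$O\big(p\log^3(pn\kappa)\log(n\kappa/\varepsilon)\big)$$

link-copy iterations. Moreover, on any problem, one link-copy iteration can be simulated by $C+2$ common-iterate iterations.

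### B. The Lower Bound for Deterministic Methods

We first design nonsmooth *raw* objectives $P$ of the form (1) and then smooth them.

*Lemma 2:* Let $H\ge1$. Suppose each local cost of $P$ is convex, and is either $H$-Lipschitz or quadratic with Hessian at most $H\mathbf I$. Suppose also that $P(\mathbf 0)=1$ and that $P(\mathbf x^\circ)\le1/20$ for some $\mathbf x^\circ$ with $\|\mathbf x^\circ\|_\infty\le H$. There is a smoothing of the local costs, depending only on $n,p,H$, with the following properties.

(a) The smoothed costs are infinitely differentiable. They satisfy Assumptions 1 and 2 with $1/m,M,L\le(npH)^{O(1)}$. Quadratic and separable costs keep their type.

(b) Every point that halves the gap of the smoothed problem has $P\le3/5$.

(c) Let $P',P''$ be convex $H$-Lipschitz local costs with $P''(\mathbf z)\le P'(\mathbf z)-1$. Then the smoothings of $\max\{P',P''\}$ and of $P'$ coincide near $\mathbf z$.

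Let $C\ge100$, $k=C-1$, and $\delta=1/(4k^2)$. A *gadget* is a complete bipartite graph with $k$ left nodes holding scalars $U_i$ and $k$ right nodes holding scalars $V_j$. Given weights $c_{ij}$, a point *tests* the link $(i,j)$ if

$$|V_j-c_{ij}U_i|<\delta\,c_{ij}U_i.\tag{5}$$

Any single link is easy to test. The next lemma says that few can be tested at once.

*Lemma 3:* There are weights $c_{ij}\in[1,3]$ such that every point tests at most $6k$ of the $k^2$ links of a gadget.

Linear equations will be imposed through quadratic costs.

*Lemma 4:* Let $p=2$. Consider homogeneous linear equations in the first coordinates of some nodes, with $E$ nonzero coefficients in total, each of magnitude at most $3$. One can add $E$ nodes of degree at most $4$, raising each old degree by at most one. One can also add convex quadratic local costs with Hessians $O(1)$, whose sum $Q\ge0$ has two properties.

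(a) At every point, each equation holds up to an error of $6\sqrt{EQ}$.

(b) Every exact solution $\boldsymbol\xi$ extends to a point with $Q=0$ whose entries have magnitude at most $3E\|\boldsymbol\xi\|_\infty$.

We now construct the network. Let $N$ be the least power of two with $N\ge10^4k^5$. Elements $a\in[N]$ are *labels*, and pairs $\sigma=(a,b)\in[N]^2$ are *arcs*. Identify the arcs with the field of $w=N^2$ elements, and fix distinct field elements $\zeta_1,\dots,\zeta_k$.

For all field elements $\alpha$ and $\beta\ne0$, create a gadget whose $i$th left node *represents* the arc $\sigma_i=\alpha+\beta\zeta_i$. Each arc is then represented in exactly $k(w-1)$ gadgets. Any two distinct arcs occur together in exactly $k(k-1)$ gadgets.

Create also one node for each scalar $Z_a$, $X_\sigma$, and $S_\sigma$. Every named scalar is the first coordinate of its node. Apply Lemma 4 to the equations

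$$S_{ab}=X_{ab}-Z_a+Z_b,\qquad U_i=X_{\sigma_i},\qquad V_j=\sum_{i}c_{ij}X_{\sigma_i},\tag{6}$$

where the last two are imposed in every gadget. The network has maximum degree $C$ and $O(C^{22})$ nodes.

Each gadget link is *open* or *capped*. With $u=c_{ij}U_i$ and $v=V_j$, its cost is, respectively,

$$g^{\rm open}=2N(u-v)_+,\qquad g^{\rm cap}=\max\big\{g^{\rm open},\;N((1+\delta)u-v)-1\big\}.\tag{7}$$

If (5) fails, then $(1+\delta)u-v\le(u-v)+|u-v|=2(u-v)_+$. By Lemma 2(c), an evaluation that does not test a link gives the same answer whether the link is open or capped.

The raw objective is

$$P=(1-Z_1)_++\frac{\|Z\|_1}{40k}+\frac{\|X\|_1}{40kN}+N\sum_\sigma(-S_\sigma)_++36EN^2Q+\sum_{\text{gadget links}}g.\tag{8}$$

A choice of caps is *admissible* if there is a walk with at most $k$ labels, starting at label $1$, such that the left node of every capped link represents an arc of the walk. An arc is *enforced* if at least half of the left nodes representing it have a capped link.

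One cap is a weak constraint, because a little mass on the other arcs of its gadget relaxes it. Relaxing an enforced arc requires such mass in too many gadgets.

*Lemma 5:* For admissible caps, $P$ satisfies the hypotheses of Lemma 2 with a common $H=C^{O(1)}$. If $P(\mathbf x)\le3/5$ and $(a,b)$ is enforced, then $Z_a-Z_b\le1/(10k)$ at $\mathbf x$.

**Theorem 2:** There is an absolute constant $c$ such that the following holds for every $C\ge100$. There are a network of maximum degree $C$ and a finite family of elementary problems on it, with $p=2$, that satisfy Assumptions 1 and 2 with $n,\kappa,1/m,M,L\le C^{c}$. Every deterministic common-iterate method using at most $C/100$ iterations fails to halve the gap on some member of the family.

*Remark 1:* Consider elementary problems with $p=2$, degree at most $C$, and $n,\kappa\le C^c$. For deterministic common-iterate methods, the worst-case number of iterations needed to halve the gap lies between $C/100$ and $O(C\log^4C)$. For link-copy methods it is $O(\log^4C)$.

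*Remark 2:* The growth of $\kappa$ with $C$ is unavoidable. After $\mathbf x_i$ is rescaled by $\sqrt{1+\deg i}$, Assumption 1 bounds the condition number of $F$ by $\kappa$. Accelerated gradient descent [18] then halves the gap in $O(\sqrt\kappa)$ iterations at any degree.

A common-iterate method can therefore avoid the dependence on $C$. On elementary problems it can instead avoid the polynomial dependence on $\kappa$, by Theorem 1. Theorem 2 shows that a deterministic method cannot do both: no bound $C^{1-\eta}(n\kappa)^{o(1)}$ with fixed $\eta>0$ is possible.

### C. The Lower Bound for Randomized Methods

An enforced arc has many caps, so random sampling can find one. Against randomized methods we hide each secret in a single link and use higher-dimensional variables. The symbols of Section III-B are redefined here.

Let $C$ be large, and let $k=2^s$ be the largest power of two with $k\le C-2$. Put

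$$r=176s,\qquad d=8sr,\qquad N=2^d,\qquad p=2d+1.$$

*Lemma 6:* There is a subgroup $\mathcal C\subset\{\pm1\}^{8s}$ of order $k$ whose distinct elements differ in more than $2s$ positions. There are also patterns $\mathbf l^1,\dots,\mathbf l^k\in[r]^{8s}$ with the following property. For any sets $B_1,\dots,B_{8s}\subset[r]$ of size at most $2s$, at most $8r$ indices $j$ have $l^j_i\in B_i$ for $s$ or more values of $i$.

A *label* is now a sign matrix $\mathbf a\in\{\pm1\}^{8s\times r}$, also viewed as a vector in $\mathbb R^d$. The network has $k$ layers, each with one left node per label.

For each $j\in[k]$, let $\mathcal C$ act on labels by multiplying the entries in positions $(i,l^j_i)$. Each orbit gives a right node, linked to the $k$ left nodes in that orbit. A layer thus has $N$ left nodes and $N$ right nodes, and each left node has one link for each $j$.

A left node holds $Z\in\mathbb R$, $\mathbf h\in\mathbb R^d$, and scalars $S_{i,l}$ for $i\in[8s]$ and $l\in[r]$. We set $S_{i,0}=1$. A right node holds $\mathbf y\in\mathbb R^{8s}$. Nodes with fewer than $p$ scalars are padded with unused coordinates.

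For link $j$ of left node $\mathbf a$, let $\nu\ge0$ be the largest violation among the inequalities

$$\begin{gathered}Z\le1,\qquad \|\mathbf h\|_\infty\le Z,\qquad Z\le S_{i,r},\qquad S_{i,l}\le S_{i,l-1},\\ 2S_{i,l^j_i}-S_{i,l^j_i-1}\le a_{i,l^j_i}\,y_i,\end{gathered}\tag{9}$$

taken over all $i$ and $l$. Informally, $Z$ is the probability of the label $\mathbf a$, and $S_{i,l}$ is the probability of the first $l$ signs of its $i$th row. The last inequality makes the right node predict the next sign. Define

$$\gamma=\frac1{30k},\quad\theta=\frac{\gamma}{2d},\quad\nu_0=\frac{\theta}{2r+2},\quad\Gamma=\frac{5d}{\nu_0},\quad\Lambda=\frac{d+3}{\gamma}.$$

An instance consists of a permutation $\pi_t$ of the labels for each layer $t$, and a choice of one *live* link among the $k$ links at each left node. The other links cost $\Lambda\Gamma\nu$. The live link of $\mathbf a$ in layer $t$ costs

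$$\Lambda\max\big\{\Gamma\nu,\;dZ-\langle\mathbf h,\pi_t(\mathbf a)\rangle-2\gamma\big\}.\tag{10}$$

Layers $t$ and $t+1$ are joined by an $N\times N$ grid. Its node $(\mathbf a,\mathbf a')$ holds $(Z,\mathbf h,Z')$ and has cost

$$\Lambda\big(\langle\mathbf h,\mathbf a'\rangle-(d-1)Z-Z'\big)_+.\tag{11}$$

Row $\mathbf a$ is a path starting at left node $\mathbf a$ of layer $t$. Its links cost $\Lambda$ times the $\ell_1$ distance between consecutive copies of $(Z,\mathbf h)$. Column $\mathbf a'$ is a path starting at left node $\mathbf a'$ of layer $t+1$, and it copies that node's $Z$ into $Z'$ in the same way. The maximum degree is $k+2\le C$.

Finally, fix a label $\mathbf a_1$ and give its node in layer $1$ the cost $(1-Z)_+$. This completes $P$. Put $\mathbf a_{t+1}=\pi_t(\mathbf a_t)$. A point *tests* a link within a layer if $\nu\le\nu_0$ on that link and $Z\ge\theta$ at its left node.

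*Lemma 7:* For all large $C$, the following hold.

(a) On an untested live link, the second term of the maximum in (10) is at most $\Gamma\nu-\gamma$.

(b) Every point tests at most $(8r+1)N$ of the $kN$ links of a layer.

(c) We have $P(\mathbf 0)=1$, and $P$ vanishes at a point with entries in $\{0,\pm1\}$.

(d) Every point with $P\le3/5$ tests the live link of $\mathbf a_t$ in layer $t$, for all $t\in[k]$.

**Theorem 3:** There is an absolute constant $c'>0$ such that the following holds for all large $C$. There are a network of maximum degree at most $C$ and a finite family of problems on it that satisfy Assumptions 1 and 2, with

$$p=O(\log^2C),\qquad n,\kappa,1/m,M,L\le2^{O(\log^2C)}.$$

One link-copy iteration at fixed points identifies any member of the family, and hence its minimizer. Every randomized common-iterate method using at most $c'C/\log C$ iterations halves the gap with probability at most $1/4$ on some member.

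By the simulation in Theorem 1, this separation is optimal up to a factor $O(\log C)$.

## IV. Communication and Computational Complexity

The lower bounds charge nothing for communication or computation. They therefore survive any improvement of the inner solver of [1], including exact inversion of the Hessian. They also hold when the method knows the whole family of hard instances.

Algorithm 1 uses the same freedom, since Step 5 is a global quadratic program. It shows that link copies supply enough information. We do not claim that it is communication efficient, or that ADMM attains its iteration count. The hard networks are large, and we have not optimized the exponent $c$.

## V. Conclusion

Evaluating all local costs at a common iterate avoids per-link variables, but it can multiply the number of iterations by nearly the maximum degree. For deterministic methods this happens with two-dimensional variables and polynomial size and conditioning. For randomized methods it happens with polylogarithmic dimension and quasi-polynomial size and conditioning. We leave open the case $p=1$, and the case of randomized methods at fixed $p$ with polynomial conditioning.

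## Appendix

### A. Proof of Lemma 1

Convexity and (2) give $\lambda_e\le\psi_e$ everywhere. In the smallest square, the tangent plane at $\mathbf x_e$ has error at most $Mr_0^2=\tau/8$. The same bound holds on any final segment of length at most $r_0$, using the tangent plane at an endpoint.

On any other final segment, $\psi_e$ is monotone. Let $\psi^-\le\psi^+$ be its endpoint values. The tangent plane at the lower endpoint is at least $\psi^-$ along the segment, and $\psi^+\le\frac98\psi^-+\frac18\tau$. This proves (4).

Since $\psi_e\ge0$ and $\psi_e(\mathbf x_e)\le G$, the minimizer of $\psi_e$ lies within $\sqrt{2G/m}$ of $\mathbf x_e$. As $R\le10\sqrt{G/m}$, we have $\psi_e=O(\kappa G)$ on all squares. Hence $\log(\psi_e+\tau)$ ranges over an interval of length $O(\log(2J\kappa))$.

Fix a side and a recursion depth. The segments at this depth have disjoint interiors, and the derivative changes sign strictly on at most one of them. Every other bisected segment lies on one of the two monotone branches and changes $\log(\psi_e+\tau)$ by more than $\log(9/8)$. So $O(\log(2J\kappa))$ segments are bisected at this depth.

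The recursion depth and the number of squares are both $O(\log(R/r_0))=O(\log(2J\kappa))$. Multiplying the three bounds proves the lemma. ∎

### B. Proof of Theorem 1

The new $\ell_e$ is at most $\ell_e+\lambda_e\le\phi_e$. By Step 5, the sum of $q$ and the new $\ell_e$ is minimized at $\mathbf y$, with value $A+\Phi(\mathbf y)$. Thus (2) is preserved.

On the boundary of the largest square, strong convexity gives $\psi_e\ge\frac12(5-\sqrt2)^2G\ge6G$. By (4), $\lambda_e>G$ there. Since $\lambda_e$ is convex and $\lambda_e(\mathbf x_e)\le G$, also $\lambda_e>G$ outside that square. All terms of $\Phi$ are nonnegative and $\Phi(\mathbf y)\le\Phi(\mathbf x)\le G$, so $\mathbf y_e$ lies inside the largest square.

Consequently, (4) holds at $\mathbf z=\mathbf x_e+t(\mathbf y_e-\mathbf x_e)$ for some $t\in[1/2,1]$. Convexity gives

$$\lambda_e(\mathbf z)\le(1-t)\psi_e(\mathbf x_e)+t\lambda_e(\mathbf y_e).$$

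With $\mathbf x'=(\mathbf x+\mathbf y)/2$, it follows that

$$\psi_e(\mathbf x'_e)\le\Big(1-\frac1{2t}\Big)\psi_e(\mathbf x_e)+\frac1{2t}\psi_e(\mathbf z)\le\frac9{16}\big(\psi_e(\mathbf x_e)+\lambda_e(\mathbf y_e)\big)+\frac\tau8.$$

Sum over $e$ and use that $\psi_0$ is convex and nonnegative. This gives

$$F(\mathbf x')-A\le\tfrac9{16}\big(G+\Phi(\mathbf y)\big)+\tfrac18G.$$

The next value of $G$ is $F(\mathbf x')-A-\Phi(\mathbf y)\le\frac{11}{16}G$.

Since $\nabla^2F\preceq(1+C)M\mathbf I$ and we may take $C<n$, (3) shows that initially $G\le n\kappa(F(\mathbf 0)-F^*)$. Hence $O(\log(n\kappa/\varepsilon))$ phases suffice, and Lemma 1 gives the iteration count.

By Vizing's theorem [19], the links of a simple graph of maximum degree $C$ can be partitioned into $C+1$ matchings. One common iterate realizes arbitrary points on all links of a matching. One further iterate serves all node costs. ∎

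### C. Proof of Lemma 2

Fix a smooth even probability density supported on $[-1,1]$, and rescale it to $[-\rho,\rho]$ with $\rho=1/(200n^2pH)$. Convolve each nonquadratic local cost with the product of these densities. Then add $\frac m2\|\cdot\|^2$ to every local cost, including those that were zero, with $m=1/(100n^2pH^2)$.

The convolution preserves convexity and separability. Its second and third partial derivatives are $O(H/\rho)$ and $O(H/\rho^2)$. This proves (a).

By Jensen's inequality, convolution does not decrease a convex cost. It increases an $H$-Lipschitz cost by at most $H\rho\sqrt{2p}$. There are at most $n^2$ local costs, so

$$P\le F,\qquad F(\mathbf 0)\le1.01,\qquad F^*\le F(\mathbf x^\circ)\le0.07.$$

A point that halves the gap therefore has $P\le(F(\mathbf 0)+F^*)/2\le0.54$, which proves (b).

In (c), $P''\le P'$ on the ball of radius $1/(2H)$ about $\mathbf z$. This radius exceeds the kernel radius $\rho\sqrt{2p}$, so the smoothings coincide near $\mathbf z$. ∎

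### D. Proof of Lemma 3

Put $W=k^2$. Choose $w_{ij}\in[W]$ independently and uniformly, and let $c_{ij}=\exp(w_{ij}/W)$.

Given a point, let $\alpha_i$ and $\beta_j$ be integers nearest to $W\ln U_i$ and $W\ln V_j$, or zero when the logarithm is undefined. If (5) holds, then $U_i,V_j>0$ and

$$|W\ln V_j-W\ln U_i-w_{ij}|<2\delta W=\tfrac12.$$

Hence $w_{ij}-(\beta_j-\alpha_i)$ is congruent to $-1$, $0$, or $1$ modulo $W$.

There are $W^{2k}$ choices for the residues of the $\alpha_i$ and $\beta_j$. For each choice, the links satisfy this congruence independently, each with probability $3/W$. The probability that some point tests $6k$ or more links is therefore at most

$$W^{2k}\binom{k^2}{6k}\Big(\frac3W\Big)^{6k}\le W^{2k}\Big(\frac{ek}{2W}\Big)^{6k}=\Big(\frac{(e/2)^3}{k}\Big)^{2k}<1.\qquad∎$$

### E. Proof of Lemma 4

Write the equations as $\mathbf B\boldsymbol\xi=\mathbf 0$. For each nonzero $B_{ij}$, add a node with coordinates $(u_{ij},v_{ij})$.

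Join the new nodes of column $j$ in a path starting at the node of $\xi_j$. Each link of this path has the residual $u_{ij}-u_{\rm prev}$, where the first $u_{\rm prev}$ is $\xi_j$.

Join the nodes of row $i$ in a path, with residuals $v_{ij}-v_{\rm prev}-B_{ij}u_{ij}$, where the first $v_{\rm prev}$ is $0$. Add the last $v_{ij}$ of each row as a further residual.

Let $Q$ be the sum of the squared residuals. There are at most $3E$ residuals, and each belongs to one node or one link.

By telescoping, $(\mathbf B\boldsymbol\xi)_i$ is a combination of distinct residuals with coefficients of magnitude at most $3$. The Cauchy–Schwarz inequality bounds its magnitude by $3\sqrt{3EQ}\le6\sqrt{EQ}$, which proves (a). For (b), set $u_{ij}=\xi_j$ and let the $v_{ij}$ be the partial sums of row $i$. ∎

### F. Proof of Lemma 5

Clearly $P(\mathbf 0)=1$. Given admissible caps, let $Z$ be the indicator of the labels on the walk, and put $X_{ab}=(Z_a-Z_b)_+$. Extend these values by (6) and Lemma 4(b).

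At this point, $S\ge0$ and $Q=0$. Every gadget link has $0\le u\le v$, and every capped link has $u=0$. Thus only the two $\ell_1$ terms of (8) are nonzero. Since $\|Z\|_1\le k$ and $\|X\|_1\le kN$, we get $P\le1/20$. All entries, Lipschitz constants, and Hessians are $C^{O(1)}$, uniformly over the caps.

Now suppose $P(\mathbf x)\le3/5$. All terms of (8) are nonnegative, so $\|X\|_1\le40kN$ and $S_\sigma\ge-1/N$. By Lemma 4(a), each equation in (6) holds up to $1/N$. In particular,

$$Z_a-Z_b\le X_{ab}+2/N.\tag{12}$$

Consider a capped link $(i,j)$ whose left node represents $\sigma=(a,b)$. By (7), $(1+\delta)c_{ij}U_i-V_j\le2/N$. Substituting the approximate equations (6) gives

$$\delta c_{ij}X_\sigma\le3\sum_{i'\ne i}|X_{\sigma_{i'}}|+9/N.$$

The right side is nonnegative and $c_{ij}\ge1$, so

$$X_\sigma\le12k^2\sum_{i'\ne i}|X_{\sigma_{i'}}|+36k^2/N.\tag{13}$$

If $\sigma$ is enforced, (13) holds in at least $k(w-1)/2$ gadgets. Any other arc occurs in at most $k(k-1)$ of them. Over these gadgets, the average of the sum in (13) is at most

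$$\frac{2(k-1)}{w-1}\|X\|_1\le\frac{2k}{N^2}\cdot40kN=\frac{80k^2}N.$$

Together with (12), this gives

$$Z_a-Z_b\le\frac{960k^4+36k^2+2}{N}\le\frac{1000k^4}N\le\frac1{10k}.\qquad∎$$

### G. Proof of Theorem 2

The family consists of the smoothings of (8) for all admissible caps. By Lemmas 2 and 5, its members are elementary and have the stated parameters. Fix a deterministic method. We may assume that it uses exactly $T=\lfloor C/100\rfloor\le k/96$ iterations.

After $t\le T$ iterates, we use the following terms.

- A left node is *spoiled* if each of its $k$ gadget links has been tested.
- An arc is spoiled if more than half of the left nodes representing it are spoiled.
- A label $a$ is spoiled if more than half of the arcs $(a,b)$ are spoiled.

These notions depend only on the iterates. By Lemma 3, the fraction of spoiled left nodes is at most $6t/k$. Applying Markov's inequality twice, the fraction of spoiled labels is at most $24t/k\le1/4$.

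We build a walk $a_0=1,a_1,\dots$ such that $a_t$ is unspoiled after $t$ iterates. Initially all links are open.

Suppose the method submits iterate $t+1$. At least $N/2$ arcs $(a_t,b)$ were unspoiled after $t$ iterates, and at most $N/4$ labels are spoiled after $t+1$ iterates. So we can choose $a_{t+1}$ such that the arc $(a_t,a_{t+1})$ was unspoiled after $t$ iterates and the label $a_{t+1}$ is unspoiled after $t+1$.

At the left nodes representing this arc, cap every gadget link that the first $t$ iterates did not test. This enforces the arc. By (7) and Lemma 2(c), it changes none of the earlier answers. Answer iterate $t+1$ according to the current caps.

After $T$ iterations, the method outputs $\hat{\mathbf x}$. If $\|Z\|_1>40k$ at $\hat{\mathbf x}$, then $P(\hat{\mathbf x})>1$, and the method fails by Lemma 2(b).

Otherwise, at most $160k<N/2$ labels have $Z_b\ge1/4$. Choose an unspoiled arc $(a_T,a_{T+1})$ with $Z_{a_{T+1}}<1/4$, and enforce it in the same way. The final caps are admissible because $T+2\le k$. They are consistent with all answers, so the method outputs $\hat{\mathbf x}$ on this instance.

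If $\hat{\mathbf x}$ halved the gap, then $P(\hat{\mathbf x})\le3/5$, and hence $Z_1\ge2/5$. Lemma 5 would give

$$Z_{a_{T+1}}\ge\frac25-\frac{T+1}{10k}\ge\frac3{10},$$

a contradiction. ∎

### H. Proof of Lemma 6

Take a uniformly random linear map $\mathbb F_2^s\to\mathbb F_2^{8s}$. By Hoeffding's inequality, the image of a fixed nonzero vector has weight at most $2s$ with probability at most $e^{-s}$. Since $2^se^{-s}<1$, some map has no such vector. Its image, written multiplicatively, is $\mathcal C$.

Choose the patterns independently and uniformly. For fixed sets $B_i$, a pattern meets them in $s$ or more rows with probability at most

$$\binom{8s}{s}\Big(\frac{2s}r\Big)^s\le\Big(\frac{8e}{88}\Big)^s\le k^{-2}.$$

So $8r+1$ or more patterns do so with probability at most $k^{-(8r+1)}$. There are at most $2^{8sr}=k^{8r}$ choices of the sets, and a union bound completes the proof. ∎

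### I. Proof of Lemma 7

(a) By (9), $dZ-\langle\mathbf h,\pi_t(\mathbf a)\rangle\le2dZ+d\nu$. If $Z<\theta$, this is at most $\gamma+\Gamma\nu$. If $\nu>\nu_0$, it is at most $2d+3d\nu\le\Gamma\nu$. Subtracting $2\gamma$ proves the claim.

(b) Consider a left node with at least one tested link. Let

$$B_i=\{l\in[r]:\;2S_{i,l}-S_{i,l-1}\le\nu_0\}.$$

These sets depend only on the node. By (9), the sequence $\tilde S_l=S_{i,l}-l\nu_0$ is nonincreasing. It starts at $\tilde S_0=1$ and ends at $\tilde S_r\ge\theta-(r+1)\nu_0=\theta/2$.

For $l\in B_i$ we have $2\tilde S_l\le\tilde S_{l-1}$. Hence, for large $C$,

$$|B_i|\le\log_2(2/\theta)=\log_2(120kd)\le2s.$$

By Lemma 6, at most $8r$ links of this node have a pattern that meets the $B_i$ in $s$ or more rows. This accounts for at most $8rN$ tested links in the layer.

On every other tested link, the last inequality of (9) gives $a_{i,l_i^j}y_i>0$ whenever $l^j_i\notin B_i$. So this product is nonpositive in fewer than $s$ rows.

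Two neighbors of a right node have opposite entries $a_{i,l^j_i}$ in more than $2s$ rows. In each such row, the product is nonpositive for at least one of them. Thus each of the $N$ right nodes has at most one tested link of this second kind.

(c) At $\mathbf 0$, only the cost $(1-Z)_+$ is nonzero, so $P(\mathbf 0)=1$.

For the zero of $P$, set $(Z,\mathbf h)=(1,\mathbf a_{t+1})$ at node $\mathbf a_t$ of layer $t$, and $(Z,\mathbf h)=(0,\mathbf 0)$ at the other left nodes. At left node $\mathbf a$ of layer $t$, let $S_{i,l}$ indicate whether $\mathbf a$ and $\mathbf a_t$ agree in the first $l$ entries of row $i$.

At a right node with pattern $j$, put $y_i=(\mathbf a_t)_{i,l_i^j}\,S_{i,l^j_i-1}$. Here $S$ may be read at any neighbor, because all neighbors agree before position $l^j_i$ of row $i$. Then (9) holds, with equality in its last line, and (10) vanishes.

Fill the grids with exact copies. The number $\langle\mathbf a_{t+1},\mathbf a'\rangle-(d-1)$ equals $1$ if $\mathbf a'=\mathbf a_{t+1}$ and is negative otherwise. So (11) vanishes too.

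(d) Let $(Z_t,\mathbf h_t)$ be the values at node $\mathbf a_t$ of layer $t$. Since $P\le3/5$ and all costs are nonnegative, $Z_1\ge2/5$, and (10) gives

$$\langle\mathbf h_t,\mathbf a_{t+1}\rangle-(d-1)Z_t\ge Z_t-2\gamma-1/\Lambda.$$

Passing along row $\mathbf a_t$ changes the left side by at most $d/\Lambda$. The cost (11) and column $\mathbf a_{t+1}$ each lose at most $1/\Lambda$. Hence

$$Z_{t+1}\ge Z_t-2\gamma-(d+3)/\Lambda=Z_t-3\gamma.$$

It follows that $Z_t\ge3/10\ge\theta$ in every layer. Also $\nu\le1/(\Lambda\Gamma)\le\nu_0$ on every link within a layer. ∎

### J. Proof of Theorem 3

By Lemma 7(c), Lemma 2 applies with $H=C^{O(1)}$. Since $n\le k(2N+N^2)$, the parameters are as stated.

A link-copy method evaluates link $j$ of each left node $\mathbf a$ at

$$Z=1,\qquad\mathbf h=\mathbf 0,\qquad S_{i,l}=1,\qquad y_i=a_{i,l^j_i}.$$

Here $\nu=0$. The raw cost is $\Lambda(d-2\gamma)\ge1$ if the link is live and $0$ otherwise, so the smoothed value identifies the live links. By Lemma 2(c), the gradient of a live link in $\mathbf h$ is $-\Lambda\pi_t(\mathbf a)$. This identifies the instance.

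For the lower bound, choose all permutations and live links independently and uniformly. By averaging, it suffices to treat a deterministic method. Regard its output as one more query. For small enough $c'$, the total number $T$ of queries satisfies

$$(8r+1)T\le\eta k,\qquad\eta=1/100.$$

We tell the method, for each tested link, whether it is live. If it is, we also reveal $\pi_t(\mathbf a)$ and call its left node *opened*. By Lemma 7(a), Lemma 2(c), and $\Lambda\gamma\ge1$, this information determines all evaluations. By Lemmas 2(b) and 7(d), success requires opening $\mathbf a_t$ in every layer $t$.

*Few nodes are opened.* By Lemma 7(b), at most $\eta kN$ links of a given layer are ever tested. At most $2\eta N$ of its left nodes have more than $k/2$ links tested.

Reveal newly tested links one at a time. Each of the first $k/2$ links tested at a node is live with conditional probability at most $2/k$. The number $Y$ of live links found by such tests in the layer therefore satisfies

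$$\mathbb E\,2^Y\le(1+2/k)^{\eta kN}\le e^{2\eta N}.$$

Hence $\Pr[Y>4\eta N]\le2^{-\eta N}$. Stop the run just before any query that would bring the number of opened nodes in some layer above $6\eta N$. The run is stopped with probability at most $k2^{-\eta N}$.

*The path cannot be anticipated.* Now condition on the live links. The nodes that a query opens are then determined by the earlier answers. Given those answers, the $\pi_t$ are independent and uniform among the permutations that agree with the revealed values.

Before a query, let $f$ be the first layer in which $\mathbf a_f$ is unopened, with $f=k+1$ if there is none. Both $f$ and $\mathbf a_f$ are determined by the earlier answers. If $f<k$, then $\mathbf a_{f+1}$ is uniform on at least $(1-6\eta)N\ge N/2$ labels. It is also independent of the later permutations. So, for every layer $t>f$ and every label $\mathbf a$,

$$\Pr[\mathbf a_t=\mathbf a\mid\text{earlier answers}]\le2/N.$$

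Call layer $t$ *early* if $\mathbf a_t$ is first opened by a query made while $f<t$. The stopped run opens at most $6\eta N$ nodes of layer $t$. Summing the last bound over them shows that layer $t$ is early with probability at most $12\eta$.

Each query has a single value of $f$. In a successful run that is not stopped, at least $k-T\ge k/2$ layers are therefore early. By Markov's inequality, this has probability at most $24\eta$. The success probability is thus at most $0.24+k2^{-\eta N}\le1/4$ for large $C$. ∎
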